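\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\title{Dimension-Free Last-Iterate Fluctuations for Two-Point Gaussian
Zeroth-Order Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth, strongly convex stochastic problems, two-point Gaussian
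zeroth-order SGD has error of order $d/T$, which is $d$ times the error of
first-order SGD. We ask whether statistics of its output also have $d$ times
the variance, and show that they do not. For the same-sample, norm-normalized
method, with fixed problem parameters and $d\gtrsim\log(e/\delta)$, each
$1$-Lipschitz function $\varphi$ satisfies
\[
 |\varphi(x_T)-\E\varphi(x_T)|
 =\cO\left(\sqrt{\frac{\log(e/\delta)}{T}}
 +\frac{\sqrt d\,\log T\,\log(e/\delta)}{T}\right)
\]
with probability at least $1-\delta$. The leading term does not depend on the
dimension. If the noise does not vanish at the minimizer and
$T\gtrsim d\log^2T$, the optimality gap of a single run therefore equals its
expectation up to relative fluctuations of order $d^{-1/2}$. The orders
$T^{-1/2}$ and $d^{-1/2}$ are sharp. In high dimension we also bound the
leading term of the gap by $7d\sigma^2/(\mu T)$, with no condition number and
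no logarithm. These results come from a coupling of the method with gradient
descent under additive isotropic Gaussian noise of deterministic variance. The
coupling requires only Lipschitz gradients and places no condition on the shape
of the noise covariance.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}
 \min_{x\in\R^d}f(x)=\E_\xi[f(x;\xi)]
\end{equation}
when only function values are observed and two points can be evaluated with a
common sample $\xi$. The standard method takes a finite difference along a
Gaussian direction and then steps along that direction
\citep{nesterov,duchi}. For smooth, strongly convex $f$, its expected error
after $T$ steps is of order $d/T$. Motivated by applications in which the
method is run once, \citet{ye} proved that the last iterate of a
norm-normalized version has error $\widetilde\cO(d/T)$ with high probability.

Such an upper bound leaves open how much of the outcome is luck. The output
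$x_T$ lies at distance about $\sqrt{d/T}$ from the minimizer, against
$\sqrt{1/T}$ for first-order SGD. Take a quantity that depends on the output in
a Lipschitz way, such as a prediction, a validation loss, or the distance to a
set. \emph{Does it also vary $\sqrt d$ times more from one run to the next?}
We show that it varies only at the first-order scale $\sqrt{1/T}$. The factor
$d$ in the error is thus a systematic cost, which almost every run pays in
almost the same amount. In high dimension the expected gap predicts the gap of
a single run from both sides.

The first difficulty is that one step of the method does not concentrate. For a
stochastic gradient $g$ and a uniform unit vector $v$, the gradient estimate is
approximately $d\,(v^\top g)v$. Its length has standard deviation of order
$\sqrt d\,|g|$. An argument that passes a concentration inequality from each
step to the output therefore stops at $\sqrt{d/T}$. With coordinate directions,
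that larger scale is in fact correct. The improvement has to come from
averaging the random lengths of many isotropic steps.

The second difficulty is that these lengths depend on the iterate. Our way of
averaging them looks at future steps, whereas the stability of a recursion with
state-dependent noise rests on martingale cancellation. We separate the two by
an intermediate process whose step lengths are independent. Its construction is
suggested by the observation of \citet{ye} that the angles between the search
directions and the gradients are independent innovations. We use the other part
of each direction, which remains Gaussian after the projection on the
stochastic gradient has been revealed.

\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] We couple the last iterate with gradient descent under additive
isotropic Gaussian noise. The leading Wasserstein error is free of $d$
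(Theorem~\ref{thm:main}). This gives two-sided concentration for every
Lipschitz statistic (Corollary~\ref{cor:lip}).
\item[(ii)] We show that the optimality gap concentrates around a deterministic
value that depends on the noise through one scalar
(Theorem~\ref{thm:gap} and Corollary~\ref{cor:rel}). In high dimension, the
resulting upper bound has a leading term without condition number or logarithm
(Corollary~\ref{cor:rate}).
\item[(iii)] We prove that the leading orders are sharp and that the
dimension-free bound fails for coordinate directions
(Proposition~\ref{prop:sharp}).
\end{enumerate}

Section~\ref{sec:prelim} describes the method and the assumptions, and
Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} presents
the couplings and the induction that joins them. The lemmas are proved in the
appendix.

\subsection{Related Work}

\paragraph{High-probability last-iterate bounds.}
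The closest work is \citet{ye}, whose algorithm we study. Its bound was first
proved for $d\ge16\log(6T/\delta)$, a restriction that a later revision relaxes.
\citet{yeb} treats bounded noise. These are upper bounds in which $d$
multiplies the confidence logarithm; see Table~\ref{tab:compare}. For
first-order SGD with stepsizes of order $1/(\mu t)$, the standard last-iterate
bounds lose a condition number \citep{rakhlin} or a factor $\log T$
\citep{liu}. Without smoothness, that logarithm is necessary \citep{harvey}.

\paragraph{Concentration for stochastic recursions.}
\citet{joulin}, \citet{frikha}, \citet{fathi} and \citet{merad} derive
concentration of a recursion from concentration of its steps. As explained
above, this cannot remove the dimension here. Deterministic high-dimensional
loss curves are known for least squares \citep{paquette} and for models
governed by finitely many summary statistics \citep{benarous}. We assume no
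such structure.

\paragraph{Gaussian and Langevin approximations.}
The idea that random search resembles gradient descent with white noise is not
new; see \citet{whitelam}. \citet{jia} approximate zeroth-order SGD with noisy
function values by diffusions in the bounded-Lipschitz metric. Wasserstein
approximations for general stochastic recursions appear in \citet{cheng},
\citet{kong} and \citet{haque}. Our question needs an error that is $\sqrt d$
times smaller than the distance to the minimizer, after a nearly linear number
of steps. We know of no earlier bound of that accuracy for this method.

\paragraph{Borrowed techniques.}
Our dyadic coupling adapts L\'evy's midpoint construction in the spirit of
\citet{kmt}. Replacing a state-dependent coefficient by its average follows the
mean-field couplings of \citet{sznitman}. The use of spherical concentration
for a symmetric difference is due to \citet{shamir}. Our bound on the
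deterministic gap combines an inequality of \citet{vw} with the free-energy
method for annealing \citep{miclo} and a convexity estimate of the kind used by
\citet{kalai}.

\begin{table}[tb]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Reference & $|\varphi(x_T)-\E\varphi(x_T)|$ & Gap divided by its mean
& Upper bound on the gap\\ \hline
\citet{ye} & $\widetilde\cO(\sqrt{d/T})$ (implied) & not addressed
& $\cO\big(\kappa d\sigma^2\,\Gamma\log T/(\mu T)\big)$\\
This paper & $\cO(\sqrt{\ell/T})$ & $1\pm\cO(\sqrt{\ell/d})$
& $\cO\big((d+\kappa\ell)\sigma^2/(\mu T)\big)$\\ \hline
\end{tabular}
\caption{Leading noise terms for large $T$ and a small smoothing radius. Here
$\kappa=L/\mu$, $\ell=2+\log(1/\delta)$, and $\Gamma\gtrsim\ell$ is the
confidence factor of \citet{ye}. Section~\ref{sec:main} gives the hypotheses
and the lower-order terms.}
\label{tab:compare}
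\end{table}

\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\E|X|^p)^{1/p}$. The
Wasserstein distance $W_p(X,Y)$ is the infimum of $\|X-Y\|_p$ over couplings of
the two laws. The letters $C,c,C_0,C_1,\dots$ denote positive universal
constants, and $C,c$ may change from line to line.

Let $\kappa=L/\mu$, with $L$ and $\mu$ as in Assumption~\ref{ass:f} below. Fix
a deterministic point $x_0$, a horizon $T\ge1$, a radius $\alpha>0$, and an
offset $T_0\in[32d\kappa,32d\kappa^2]$. Put
\[
 T_t=t+T_0,\qquad h_t=\frac4{\mu T_t}.
\]
At step $t$, the method draws $u_t\sim\cN(0,I_d)$ and a sample $\xi_t$,
independently of each other and of the past, and sets
\begin{equation}\label{eq:alg}
 x_{t+1}=x_t-\frac{dh_t}{|u_t|^2}\,
 \frac{f(x_t+\alpha u_t;\xi_t)-f(x_t-\alpha u_t;\xi_t)}{2\alpha}\,u_t .
\end{equation}
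Algorithm~1 of \citet{ye} is the case
\begin{equation}\label{eq:yeparam}
 T_0=32d\kappa,\qquad \alpha=(dT_T)^{-1/2}.
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{ass:f}
The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Its
minimizer is $x^*$.
\end{assumption}

\begin{assumption}\label{ass:sample}
The map $(x,\xi)\mapsto\nabla f(x;\xi)$ is measurable, is $L$-Lipschitz in $x$
for almost every $\xi$, and satisfies $\E_\xi\nabla f(x;\xi)=\nabla f(x)$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For some $\sigma>0$, $\E_\xi\exp(|\nabla f(x^*;\xi)|^2/\sigma^2)\le e$.
\end{assumption}

These assumptions hold throughout the paper. They follow from those of
\citet{ye}, where the noise condition is imposed at every point. The sampled
functions need not be convex. We write
\[
 \sigma_*^2=\E|\nabla f(x^*;\xi)|^2\le\sigma^2,\qquad
 \Delta(x)=f(x)-f(x^*),\qquad \Delta_t=\Delta(x_t).
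\]

\section{Main Results}\label{sec:main}

Let $\Phi_t(x)=x-h_t\nabla f(x)$ be the exact gradient step, and let $w_t$ be
independent $\cN(0,I_d)$ vectors. The \emph{reference recursion} starts at
$Z_0=x_0$ and follows
\begin{equation}\label{eq:Z}
 Z_{t+1}=\Phi_t(Z_t)-h_t\tau_tw_t,\qquad
 \tau_t=\|\nabla f(Z_t;\xi)\|_2,
\end{equation}
where $\xi$ is independent of $Z_t$. The norm averages over both $Z_t$ and
$\xi$, so each $\tau_t$ is a deterministic number.

Define
\[
 \Lambda=\log T_T,\qquad \chi=\frac{d\kappa^2}{T_0},\qquad
 \bar\sigma=\sigma+L\alpha\sqrt{dT_T},\qquad
 \ell=2+\log\frac1\delta\quad(0<\delta<1).
\]
For a sufficiently large universal constant $c_*$, set
\begin{align}
 G_t&=\bar\sigma+e^{c_*\chi}\big(\bar\sigma+L|x_0-x^*|\big)\frac{T_0}{T_t},
 \label{eq:G}\\
 \eps_t(p)&=\frac{G_t}{\mu}\left(\sqrt{\frac p{T_t}}
 +\frac{\kappa p\sqrt d\,\log T_t}{T_t}\right).\label{eq:eps}
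\end{align}
Thus $G_t$ is the noise level plus a decaying transient. Under
\eqref{eq:yeparam} we have $\bar\sigma=\sigma+L$ and $\chi=\kappa/32$, so $G_t$
is bounded independently of $d$, $t$ and $T$.

\begin{theorem}[Isotropic Gaussian coupling]\label{thm:main}
There are universal constants $C_0,C$ such that, if $p\ge2$ and $d\ge C_0p$,
then
\[
 W_p(x_T,Z_T)\le C\eps_T(p).
\]
\end{theorem}

\begin{corollary}[Dimension-free concentration]\label{cor:lip}
Let $\varphi:\R^d\to\R$ be $1$-Lipschitz. If $p\ge2$ and $d\ge C_0p$, then
$\|\varphi(x_T)-\E\varphi(x_T)\|_p\le C\eps_T(p)$. If $d\ge C_0\ell$, then with
probability at least $1-\delta$,
\[
 |\varphi(x_T)-\E\varphi(x_T)|
 \le\frac{CG_T}{\mu}\left(\sqrt{\frac{\ell}{T_T}}
 +\frac{\kappa\ell\sqrt d\,\Lambda}{T_T}\right).
\]
In particular, $\Var\varphi(x_T)\le CG_T^2/(\mu^2T_T)$ when $d\ge2C_0$ and
$T_T\ge d\kappa^2\Lambda^2$.
\end{corollary}

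To identify the value around which the gap concentrates, let $Z^\circ_t$ follow
\eqref{eq:Z} with $\sigma_*$ in place of every $\tau_t$. Put
$\Delta_T^\circ=\E\Delta(Z_T^\circ)$. This number depends on the noise only
through $\sigma_*$.

\begin{theorem}[The gap is nearly deterministic]\label{thm:gap}
Suppose that $d\ge C_0\ell$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
$\big|\sqrt{\Delta_T}-\sqrt{\E\Delta_T}\big|\le C\sqrt L\,\eps_T(\ell)$.
\item[(b)] The mean satisfies
$\big|\sqrt{\E\Delta_T}-\sqrt{\Delta_T^\circ}\big|
\le C\sqrt L\,\big(\eps_T(2)+\kappa dG_T/(\mu T_T)\big)$.
\item[(c)] If $T\ge T_0$, then $\Delta_T^\circ\ge d\sigma_*^2/(16LT_T)$. If
$d\ge\kappa$, then
\[
 \Delta_T^\circ\le\left(6+\frac{CT_0\Lambda}{T_T}\right)
 \frac{d\sigma_*^2}{\mu T_T}+C\left(\frac{T_0}{T_T}\right)^3\Delta_0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[One run matches its expectation]\label{cor:rel}
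Use the parameters \eqref{eq:yeparam} and suppose that $\sigma_*>0$. There is a
constant $K$, depending only on $\mu,L,\sigma,\sigma_*$ and $|x_0-x^*|$, with
the following property. If $d\ge K\ell$ and $T\ge Kd$, then with probability at
least $1-\delta$,
\[
 \left|\sqrt{\frac{\Delta_T}{\E\Delta_T}}-1\right|
 \le K\left(\sqrt{\frac\ell d}+\frac{\ell\Lambda}{\sqrt T}\right).
\]
Moreover, $\Var\Delta_T\le K(1/d+\Lambda^2/T)(\E\Delta_T)^2$.
\end{corollary}

\begin{corollary}[Last-iterate rate]\label{cor:rate}
If $d\ge\max\{\kappa,C_0\ell\}$, then with probability at least $1-\delta$,
\[
 \Delta_T\le\frac{7d\sigma_*^2}{\mu T_T}
 +C\left[\frac{\kappa\ell G_T^2}{\mu T_T}
 +\frac{\kappa^3d(d+\ell^2)\Lambda^2G_T^2}{\mu T_T^2}
 +\left(\frac{T_0}{T_T}\right)^3\Delta_0\right].
\]
\end{corollary}

One quadratic instance shows that the leading orders cannot be improved. Below,
$x^{(i)}$ is the $i$th coordinate of $x$, and $\asymp$ means equality up to
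universal factors.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d\ge2$ and $f(x;\xi)=\frac\mu2|x|^2+\sigma\xi x^{(1)}$, where $\xi$ is a
uniform sign. Take $x_0=0$, $T_0=32d$ and $T\ge T_0$.
\begin{enumerate}
\item[(a)] $\Var x_T^{(1)}\asymp\sigma^2/(\mu^2T_T)$. Also,
$W_2(x_T,V)\ge c\sigma/(\mu\sqrt{T_T})$ for every rotation-invariant random
vector $V$, including $Z_T$.
\item[(b)] $\E\Delta_T\asymp d\sigma^2/(\mu T_T)$ and
$\Var\Delta_T\ge c(\E\Delta_T)^2/d$.
\item[(c)] If $u_t$ is instead a uniformly chosen coordinate vector, then
$\E\Delta_T$ is unchanged, but $\Var x_T^{(1)}\asymp d\sigma^2/(\mu^2T_T)$.
\end{enumerate}
\end{proposition}

\begin{remark}[Scope of the results]
Since $\alpha$ is arbitrary, Theorems~\ref{thm:main} and~\ref{thm:gap} apply at
every intermediate time. A union bound then controls the whole loss curve when
$d\ge C_0(2+\log(T/\delta))$. For $T_0=32d\kappa$, the transient in
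\eqref{eq:G} carries a factor exponential in $\kappa$. For $T_0=32d\kappa^2$,
that factor is a universal constant. We do not claim that the second term of
\eqref{eq:eps}, or the powers of $\kappa$ in the error terms, are optimal.
\end{remark}

\section{Fluctuation Analysis of Zeroth-Order Stochastic Gradient Descent}
\label{sec:analysis}

We compare both $x_t$ and $Z_t$ with an intermediate process $Y_t$. All times
lie in $\{0,\dots,T\}$.

Some elementary facts will be used repeatedly. Since $Lh_t\le1/(8d)$, the map
$\Phi_t$ is $(1-4/T_t)$-Lipschitz, and it fixes $x^*$. For $a\ge0$ and
$k\le t$,
\begin{equation}\label{eq:sums}
 \prod_{j=k}^{t-1}e^{-a/T_j}\le\left(\frac{T_k}{T_t}\right)^a,\qquad
 \sum_{j\ge k}\frac1{T_j^2}\le\frac2{T_k},\qquad
 \sum_{j<t}T_j^a\le T_t^{a+1}.
\end{equation}
The sequences $T_tG_t$ and $T_t^2\eps_t(p)$ are nondecreasing. The definition
of $\bar\sigma$ gives
\begin{equation}\label{eq:alpha}
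 \kappa\alpha\sqrt d\le\frac{G_t}{\mu\sqrt{T_t}}\le\eps_t(p).
\end{equation}
Finally, displaying the dependence of $G_t$ on $c_*$, we have
\begin{equation}\label{eq:absorb}
 e^{a d\kappa^2/T_t}\,G_t(c_*)\le2e^a\,G_t(c_*+a+1).
\end{equation}
This is immediate if $T_t\ge d\kappa^2$. Otherwise, use
$1\le\chi T_0/T_t\le e^\chi T_0/T_t$ and $d\kappa^2/T_t\le\chi$. We apply
\eqref{eq:absorb} three times with universal $a$, increasing $c_*$ each time.
Bounds proved earlier remain valid after such an increase.

\subsection{The Reference Recursion}

For a fixed sample $\xi$, define the averaged gradient length
\[
 m_t(\xi)=\big(\E_{Z_t}|\nabla f(Z_t;\xi)|^2\big)^{1/2}.
\]
This is a deterministic function of $\xi$, and $\E m_t(\xi)^2=\tau_t^2$.

\begin{lemma}\label{lem:Z}
For $2\le p\le d$ and every $1$-Lipschitz function $\varphi$,
\[
 \|Z_t-x^*\|_p\le\frac{CG_t}{\mu}\sqrt{\frac d{T_t}},\qquad
 \|\varphi(Z_t)-\E\varphi(Z_t)\|_p\le\frac{CG_t}{\mu}\sqrt{\frac p{T_t}} .
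\]
Moreover, $L\|Z_t-x^*\|_p\le CG_t$, and $\|m_t(\xi)\|_k\le C\sqrt k\,G_t$ for
all $k\ge2$.
\end{lemma}

\begin{lemma}\label{lem:frozen}
We have $W_2(Z_T,Z_T^\circ)\le C\kappa dG_T/(\mu T_T)$, and $\Delta_T^\circ$
obeys the two bounds in Theorem~\ref{thm:gap}(c).
\end{lemma}

\subsection{Averaging the Random Step Lengths}

Let $s_t\sim\cN(0,1)$, $w_t\sim\cN(0,I_d)$ and $\xi_t$ be independent, within
each step and across steps. The intermediate process is
\begin{equation}\label{eq:Y}
 Y_0=x_0,\qquad Y_{t+1}=\Phi_t(Y_t)-h_ts_tm_t(\xi_t)w_t .
\end{equation}
It differs from $Z_t$ only in its random amplitudes. Driving both recursions
with the same $w_t$ would leave an error of order $\sqrt{d/T}$. We instead mix
the Gaussian vectors across time, using an orthogonal matrix that depends on
all the amplitudes.

\begin{lemma}[Dyadic coupling]\label{lem:dyadic}
Let $m_0,\dots,m_{n-1}\ge0$ be independent, with $\|m_k\|_q\le B\sqrt q$ for
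all $q\ge2$. Let $s_k$ be independent standard normals, independent of the
$m_k$. Put $a_k=s_km_k$ and $b_k=\|m_k\|_2$. There are two sequences $(w_k)$
and $(\tilde w_k)$, each i.i.d.\ $\cN(0,I_d)$ and each independent of $(a_k)$,
such that for $2\le p\le d$,
\[
 \max_{j\le n}\Big\|\sum_{k<j}(a_kw_k-b_k\tilde w_k)\Big\|_p
 \le CBp\sqrt d\,\log(2n).
\]
\end{lemma}

The error grows only logarithmically in the number of steps. Because the noise
in \eqref{eq:Z} and \eqref{eq:Y} is additive, a pathwise estimate carries this
coupling through the nonlinear drift.

\begin{lemma}\label{lem:Y}
For $2\le p\le d$, we have $W_p(Y_t,Z_t)\le C\eps_t(p)$. Consequently,
\begin{equation}\label{eq:Ycons}
 L\|Y_t-x^*\|_p\le C\big(G_t+L\eps_t(p)\big),\qquad
 \big\||\nabla f(Y_t;\xi_t)|-m_t(\xi_t)\big\|_p\le CL\eps_t(p).
\end{equation}
\end{lemma}

\subsection{Splitting the Search Direction}

We now construct $Y_t$ on the probability space of the algorithm. Let $s_t'$ be
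additional independent standard normals, and let $\cF_t$ be generated by
$(u_k,\xi_k,s_k')_{k<t}$. Put $g_t=\nabla f(x_t;\xi_t)$ and $n_t=g_t/|g_t|$,
taking a fixed unit vector when $g_t=0$. Define
\begin{equation}\label{eq:split}
 s_t=u_t^\top n_t,\qquad w_t=u_t+(s_t'-s_t)n_t .
\end{equation}
Given $\cF_t$ and $\xi_t$, the pair $(s_t,w_t)$ is standard Gaussian in
$\R^{1+d}$. These variables can therefore drive \eqref{eq:Y}. The bounds
\eqref{eq:Ycons} still apply, since they concern only the law of
$(Y_t,\xi_t)$.

Set $D_t=x_t-Y_t$, and define the one-step discrepancy $M_t$ by
\begin{equation}\label{eq:D}
 D_{t+1}=\Phi_t(x_t)-\Phi_t(Y_t)-h_tM_t .
\end{equation}
At a fixed time $t$, write $[X]_k=(\E[|X|^k\mid\cF_t])^{1/k}$.

\begin{lemma}[One-step discrepancy]\label{lem:M}
Let $2\le k\le p\le d$, and let $\rho\ge\max\{\|D_t\|_p,\eps_t(p)\}$ be a
number. Then $|\E[M_t\mid\cF_t]|\le CL\alpha\sqrt d$. For every
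$\cF_t$-measurable unit vector $\theta$,
\[
 \big\|[\theta^\top M_t]_k\big\|_p\le C\big(kL\rho+k^{3/2}G_t\big),\qquad
 \big\|[M_t]_k\big\|_p\le C\big(\sqrt{kd}\,L\rho+k^{3/2}G_t\big).
\]
\end{lemma}

In the last bound, $\sqrt d$ multiplies only the coupling error $\rho$ and not
the noise level $G_t$. This is what makes the induction dimension-free.

\subsection{Induction Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rounding $p$ up changes only the constants, so let $p=2q$ with $q$ an integer.
Let $A\ge4$ be a universal constant, chosen below. Fix $t<T$ and put
\[
 \rho=\max\{\|D_t\|_p,A\eps_t(p)\},\qquad
 \gamma=Lh_t\le\frac1{8d},\qquad y=\frac{h_tG_t}{\rho}.
\]
The two terms of \eqref{eq:eps}, and then \eqref{eq:alpha}, give
\begin{equation}\label{eq:small}
 py^2\le\frac{16}{A^2T_t},\qquad q^{3/2}y\le\frac4A,\qquad
 \frac{\gamma\alpha\sqrt d}{\rho}\le\frac4{AT_t}.
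\end{equation}
Let $D'=\Phi_t(x_t)-\Phi_t(Y_t)$ and $\rho'=(1-4/T_t)\rho$. Then
$\|D'\|_p\le\rho'$ and $\rho'\ge7\rho/8$. With
$Q=-2h_tD'^\top M_t+h_t^2|M_t|^2$, Eq.~\eqref{eq:D} yields
\begin{equation}\label{eq:binom}
 \E|D_{t+1}|^p=\sum_{k=0}^q\binom qk\E\big[|D'|^{2(q-k)}Q^k\big].
\end{equation}
The term $k=0$ is at most $\rho'^p$.

\paragraph{Linear term.}
By Lemma~\ref{lem:M},
$\E[Q\mid\cF_t]\le C\gamma\alpha\sqrt d\,|D'|+h_t^2[M_t]_2^2$. By the same
lemma and H\"older's inequality, the term $k=1$ is at most
\[
 Cq\rho'^p\left(\frac{\gamma\alpha\sqrt d}{\rho}+d\gamma^2+y^2\right).
\]

\paragraph{Higher terms.}
For $2\le k\le q$, apply Lemma~\ref{lem:M} at orders $k$ and $2k$, with
$\theta$ parallel to $D'$. Since $d\gamma\le1$ and $k^{3/2}y\le1$,
\[
 \big\|[Q]_k\big\|_q
 \le C\rho^2\big(k\gamma+k^{3/2}y+kd\gamma^2+k^3y^2\big)
 \le C\rho'^2k\big(\gamma+\sqrt k\,y\big).
\]
Conditioning on $\cF_t$ and using H\"older's inequality gives
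$\E[|D'|^{2(q-k)}|Q|^k]\le\rho'^{2(q-k)}\|[Q]_k\|_q^k$. As
$\binom qk\le(eq/k)^k$, the $k$th term of \eqref{eq:binom} is at most
$\rho'^p\big(C_1q(\gamma+\sqrt k\,y)\big)^k$.

Choose $C_0$ and $A$ so large that $C_1q(\gamma+\sqrt q\,y)\le1/2$. This is
possible by \eqref{eq:small} and $q\gamma\le q/(8d)$. The terms with $k\ge2$
then sum to at most
\[
 \rho'^pC_1^2q^2\sum_{k\ge2}2^{2-k}(\gamma+\sqrt k\,y)^2
 \le C\rho'^pq^2(\gamma^2+y^2).
\]

\paragraph{Closing the induction.}
Combine these estimates, use $q\le d$, and take $p$th roots:
\[
 \|D_{t+1}\|_p\le\rho\exp\left(-\frac4{T_t}
 +C_2\Big(\frac{\gamma\alpha\sqrt d}{\rho}+d\gamma^2+py^2\Big)\right).
\]
The constant $C_2$ does not depend on $A$. By \eqref{eq:small}, a sufficiently
large $A$ gives
\[
 \|D_{t+1}\|_p\le\max\{\|D_t\|_p,A\eps_t(p)\}
 \exp\left(-\frac3{T_t}+\frac{C_3d\kappa^2}{T_t^2}\right).
\]
Since $D_0=0$, induction and \eqref{eq:sums} show that
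\[
 \|D_T\|_p\le A\max_{t<T}\left(\frac{T_t}{T_T}\right)^3
 e^{2C_3d\kappa^2/T_t}\eps_t(p).
\]
Absorb the exponential by \eqref{eq:absorb}. Monotonicity of $T_t^2\eps_t(p)$
then gives $\|D_T\|_p\le C\eps_T(p)$. Lemma~\ref{lem:Y} and the triangle
inequality for $W_p$ complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Theorem~\ref{thm:main} and Lemma~\ref{lem:Z} give
\[
 \|\varphi(x_T)-\E\varphi(x_T)\|_p
 \le2W_p(x_T,Z_T)+\|\varphi(Z_T)-\E\varphi(Z_T)\|_p\le C\eps_T(p).
\]
For the tail bound, take $p=\ell$ and use
$\mathbb P(|X|>e\|X\|_p)\le e^{-p}$. For the variance, take $p=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $|\nabla f|^2\le2L\Delta$, the function $\sqrt\Delta$ is
$\sqrt{L/2}$-Lipschitz. Corollary~\ref{cor:lip} and Lemma~\ref{lem:std}(c)
imply
\begin{equation}\label{eq:gapmom}
 \big\|\sqrt{\Delta_T}-\sqrt{\E\Delta_T}\big\|_p\le C\sqrt L\,\eps_T(p)
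 \qquad(2\le p\le d/C_0).
\end{equation}
Taking $p=\ell$ proves (a). The left side of (b) is at most
$\sqrt{L/2}\,W_2(x_T,Z_T^\circ)$. Hence Theorem~\ref{thm:main} and
Lemma~\ref{lem:frozen} prove (b). Part (c) is contained in
Lemma~\ref{lem:frozen}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rel}]
Let $K'$ denote constants depending only on the listed parameters. Then
$G_T\le K'$. If $K\ge32\kappa$, parts (b) and (c) of Theorem~\ref{thm:gap} give
\[
 \sqrt{\E\Delta_T}\ge\sqrt{\frac d{T_T}}\left[\frac{\sigma_*}{4\sqrt L}
 -K'\left(\frac1{\sqrt d}+\frac{\Lambda}{\sqrt{T_T}}
 +\sqrt{\frac d{T_T}}\right)\right].
\]
For large $K$, the bracket is at least $\sigma_*/(8\sqrt L)$. Dividing
Theorem~\ref{thm:gap}(a) by this lower bound proves the first claim. For the
second, let $X=\sqrt{\Delta_T/\E\Delta_T}-1$. Eq.~\eqref{eq:gapmom} gives
$\|X\|_4\le K'(d^{-1/2}+\Lambda T_T^{-1/2})\le1$, and
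$\Delta_T/\E\Delta_T-1=2X+X^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
On the event in Theorem~\ref{thm:gap}(a), part (b) gives
\[
 \sqrt{\Delta_T}\le\sqrt{\Delta_T^\circ}
 +C\sqrt L\left(\eps_T(\ell)+\frac{\kappa dG_T}{\mu T_T}\right).
\]
Square using $(a+b)^2\le\frac76a^2+7b^2$. Then insert part (c) and use
$T_0\le32d\kappa^2$.
\end{proof}

\section{Conclusion}

In high dimension, the last iterate of two-point Gaussian zeroth-order SGD is
close in law to gradient descent with isotropic Gaussian noise of deterministic
variance. Its Lipschitz statistics fluctuate at the first-order scale. When the
noise does not vanish at the minimizer, its optimality gap is nearly the same
in almost every run. Coordinate directions can give the same expected gap with
$d$ times the variance in a linear statistic, so the choice of directions
matters in a way that expected rates do not show. It remains open whether the
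condition $T\gtrsim d\log^2T$ for dimension-free variance can be weakened to
$T\gtrsim d$.

\appendix

\section{Useful Lemmas}

\begin{lemma}\label{lem:std}
Let $k\ge2$, and let $F$ be a real $1$-Lipschitz function.
\begin{enumerate}
\item[(a)] If $w$ is standard Gaussian in any dimension, then
$\|F(w)-\E F(w)\|_k\le C\sqrt k$.
\item[(b)] If $v$ is uniform on the unit sphere of $\R^d$, then
$\|F(v)-\E F(v)\|_k\le C\sqrt{k/d}$.
\item[(c)] If $X\ge0$, then $\big\|X-\|X\|_2\big\|_k\le2\|X-\E X\|_k$.
\item[(d)] If $w\sim\cN(0,I_d)$ and $k\le d$, then $\|w\|_k\le C\sqrt d$ and
$\big\||w|^2-d\big\|_k\le C\sqrt{kd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are the Gaussian and spherical concentration inequalities
\citep{ledoux}. Part (c) follows from $0\le\|X\|_2-\E X\le\|X-\E X\|_2$. Parts
(a) and (c) give $\||w|-\sqrt d\|_{2k}\le C\sqrt k$, which implies (d).
\end{proof}

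The next statement is Lemma~3 of \citet{vw}, specialized to strongly convex
potentials by the Bakry--\'Emery criterion.

\begin{lemma}\label{lem:vw}
Let $\pi\propto e^{-U}$ on $\R^d$, where $aI\preceq\nabla^2U\preceq bI$ and
$a>0$. Let $0<\eta\le a/(4b^2)$. Suppose that $X\sim\nu$ and $w\sim\cN(0,I_d)$
are independent, and let $\nu'$ be the law of
$X-\eta\nabla U(X)+\sqrt{2\eta}\,w$. Then
\[
 \KL(\nu'\|\pi)\le e^{-a\eta}\KL(\nu\|\pi)+6\eta^2db^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:norm}
In the setting of Lemma~\ref{lem:dyadic}, let $a_J,b_J$ be the restrictions of
the vectors $a,b$ to a fixed index set $J$. For $p\ge2$,
\[
 \big\||a_J|-|b_J|\big\|_p\le CB\sqrt{p(p+\log n)} .
\]
\end{lemma}

\begin{proof}
Omit the subscript $J$, and put $m_{\max}=\max_km_k$. With $q=p+\log n$,
\[
 \|m_{\max}\|_p\le\|m_{\max}\|_q\le n^{1/q}B\sqrt q\le eB\sqrt{p+\log n}.
\]
Given $m$, the map $s\mapsto|a|$ is $m_{\max}$-Lipschitz and has mean square
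$|m|^2$. Parts (a) and (c) of Lemma~\ref{lem:std} give
$\||a|-|m|\|_p\le C\sqrt p\,\|m_{\max}\|_p$.

Let $m'$ be an independent copy of $m$, and put $S=(|m|^2+|m'|^2)^{1/2}$. With
the convention $0/0=0$,
\[
 \big||m|-|m'|\big|\le\frac1S\Big|\sum_k(m_k^2-m_k'^2)\Big| .
\]
Swapping $m_k$ and $m_k'$ preserves both $S$ and the joint law. We may therefore
insert independent uniform signs in the sum. Also,
\[
 \sum_k(m_k^2-m_k'^2)^2\le S^2\max\{m_{\max},m'_{\max}\}^2 .
\]
Khintchine's inequality now gives $\||m|-|m'|\|_p\le C\sqrt p\,\|m_{\max}\|_p$.
By Jensen's inequality, the same bound holds for $\||m|-\E|m|\|_p$. Since
$\E|m|^2=|b|^2$, Lemma~\ref{lem:std}(c) finishes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}

\subsection{Proofs for the Reference Recursion}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
Let $r_t=\|Z_t-x^*\|_2$. Assumption~\ref{ass:sample} and Minkowski's inequality
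give
\begin{equation}\label{eq:tau}
 |\tau_t-\sigma_*|\le Lr_t,\qquad m_t(\xi)\le|\nabla f(x^*;\xi)|+Lr_t .
\end{equation}
Hence
\[
 r_{t+1}^2\le\Big(1-\frac4{T_t}\Big)^2r_t^2+dh_t^2\tau_t^2
 \le\exp\Big(-\frac8{T_t}+\frac{48d\kappa^2}{T_t^2}\Big)r_t^2
 +\frac{32d\sigma^2}{\mu^2T_t^2}.
\]
Unroll this with \eqref{eq:sums}, and absorb the exponentials using
\eqref{eq:G} and \eqref{eq:absorb}:
\[
 r_t^2\le\Big(\frac{T_0}{T_t}\Big)^6\frac{G_t^2}{L^2}
 +C\sum_{k<t}\Big(\frac{T_k}{T_t}\Big)^8\frac{dG_k^2}{\mu^2T_k^2}
 \le\frac{CdG_t^2}{\mu^2T_t}.
\]
The last step uses $T_0\le32d\kappa^2$ and $T_kG_k\le T_tG_t$. Thus
$Lr_t\le CG_t\sqrt{d\kappa^2/T_t}$. A second use of \eqref{eq:absorb} makes
this $Lr_t\le CG_t$.

Assumption~\ref{ass:noise} implies $\|\nabla f(x^*;\xi)\|_k\le C\sigma\sqrt k$.
With \eqref{eq:tau}, this proves the bound on $m_t$ and gives $\tau_t\le CG_t$.

The $\tau_k$ are deterministic, so $Z_t$ is a Lipschitz function of
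$(w_0,\dots,w_{t-1})$. Its squared Lipschitz constant is at most
\[
 \varsigma_t^2:=\sum_{k<t}h_k^2\tau_k^2\prod_{j=k+1}^{t-1}
 \Big(1-\frac4{T_j}\Big)^2\le\frac{CG_t^2}{\mu^2T_t}.
\]
Lemma~\ref{lem:std}(a) proves the concentration claim. It also gives
$\|Z_t-x^*\|_p\le r_t+C\sqrt d\,\varsigma_t$.

To bound the last expression, define $\bar r_0=r_0$ and
$\bar r_{t+1}^2=(1-4/T_t)^2\bar r_t^2+dh_t^2\tau_t^2$. Then $\bar r_t$
dominates both $r_t$ and $\sqrt d\,\varsigma_t$. Since
$\tau_t\le\sigma+L\bar r_t$, it satisfies the recursion used above for $r_t$.
It therefore obeys the same two bounds,
$\bar r_t\le(CG_t/\mu)\sqrt{d/T_t}$ and $L\bar r_t\le CG_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
\emph{Coupling.} Drive $Z_t$ and $Z_t^\circ$ by the same Gaussian vectors. By
\eqref{eq:tau},
\[
 \|Z_{t+1}-Z_{t+1}^\circ\|_2^2
 \le(1-4/T_t)^2\|Z_t-Z_t^\circ\|_2^2+dh_t^2L^2r_t^2 .
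\]
Lemma~\ref{lem:Z} and \eqref{eq:sums} give
\[
 \|Z_T-Z_T^\circ\|_2^2
 \le C\sum_{t<T}\Big(\frac{T_t}{T_T}\Big)^8
 \frac{d^2\kappa^2G_t^2}{\mu^2T_t^3}
 \le\frac{Cd^2\kappa^2G_T^2}{\mu^2T_T^2}.
\]

\emph{Lower bound.} Since $|\Phi_t(x)-x^*|\ge(1-Lh_t)|x-x^*|$,
\[
 \|Z_{t+1}^\circ-x^*\|_2^2
 \ge(1-2Lh_t)\|Z_t^\circ-x^*\|_2^2+dh_t^2\sigma_*^2 .
\]
Let $n=\lfloor T_T/(32\kappa)\rfloor\ge T_T/(64\kappa)$. If $T\ge T_0$, then
$n\le T$. During the last $n$ steps we have $2Lh_t\le16\kappa/T_T$, so the
product of the factors $1-2Lh_t$ is at least $1/2$. Therefore
\[
 \Delta_T^\circ\ge\frac\mu2\cdot\frac n2\,dh_T^2\sigma_*^2
 \ge\frac{d\sigma_*^2}{16LT_T}.
\]

\emph{Upper bound.} If $\sigma_*=0$, the claim follows from
$\Delta(\Phi_t(x))\le(1-\mu h_t)\Delta(x)$. So let $\sigma_*>0$. We may assume
$f\in C^2$, because mollification preserves $\mu$ and $L$, and the final bound
passes to the limit with $\sigma_*$ held fixed.

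Put $\vartheta_t=h_t\sigma_*^2/2=2\sigma_*^2/(\mu T_t)$ and
$\pi_t\propto e^{-\Delta/\vartheta_t}$. Let $\nu_t$ be the law of $Z_t^\circ$,
and let $H_t=\KL(\nu_t\|\pi_{t-1})$ for $t\ge1$. Apply Lemma~\ref{lem:vw} with
$U=\Delta/\vartheta_t$ and $\eta=h_t\vartheta_t$. Its stepsize condition is
$T_t\ge16\kappa^2$, which holds because $d\ge\kappa$. We obtain
\begin{equation}\label{eq:H}
 H_{t+1}\le e^{-4/T_t}\KL(\nu_t\|\pi_t)+\frac{96d\kappa^2}{T_t^2}.
\end{equation}

Convexity gives $\Delta(x^*+2y)\ge2\Delta(x^*+y)$. By a change of variables,
$\int e^{-\Delta/(2\vartheta)}\le2^d\int e^{-\Delta/\vartheta}$ for every
$\vartheta>0$. The variational inequality
$\E_\nu\psi\le\KL(\nu\|\pi)+\log\E_\pi e^\psi$, applied to
$\psi=\Delta/(2\vartheta_{t-1})$, then yields
\begin{equation}\label{eq:DV}
 \E\Delta(Z_t^\circ)\le2\vartheta_{t-1}(H_t+d\log2).
\end{equation}
The normalizing constant of $\pi_t$ decreases with $t$, and
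$1/\vartheta_t-1/\vartheta_{t-1}=1/(\vartheta_{t-1}T_{t-1})$. Hence
\[
 \KL(\nu_t\|\pi_t)\le H_t+\frac{\E\Delta(Z_t^\circ)}{\vartheta_{t-1}T_{t-1}}
 \le H_t+\frac2{T_{t-1}}(H_t+d\log2).
\]
Insert this into \eqref{eq:H}, and set $X_t=\max\{H_t-d\log2,0\}$. Using
$e^{-4/T_t}(1+4/T_{t-1})\le1+C/T_t^2$, we find
\[
 X_{t+1}\le e^{-2/T_t+C/T_t^2}X_t+\frac{Cd\kappa^2}{T_t^2},
 \qquad\text{so}\qquad
 X_T\le C\Big(\frac{T_0}{T_T}\Big)^2H_1+\frac{Cd\kappa^2}{T_T}.
\]

It remains to bound $H_1$. The law $\nu_1$ is Gaussian with covariance
$2h_0\vartheta_0I_d$. Smoothness gives
$\E\Delta(Z_1^\circ)\le\Delta_0+Lh_0d\vartheta_0$, and strong convexity gives
$\int e^{-\Delta/\vartheta_0}\le(2\pi\vartheta_0/\mu)^{d/2}$. Thus
\[
 H_1\le\frac{\Delta_0}{\vartheta_0}+\frac18+\frac d2\log\frac{T_0}{8e}
 \le\frac{\Delta_0}{\vartheta_0}+d\log T_0 .
\]
By \eqref{eq:DV},
$\Delta_T^\circ\le4d\vartheta_{T-1}\log2+2\vartheta_{T-1}X_T$. The first term
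is at most $6d\sigma_*^2/(\mu T_T)$, since $\frac{33}{32}\cdot8\log2<6$. The
second gives the stated remainders, since $\kappa^2\le T_0\le T_T$.
\end{proof}

\subsection{Proofs for Averaging the Step Lengths}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Pad with zeros so that $n$ is a power of two. Regard each restriction $a_I$ as
a vector in $\R^n$ supported on $I$.

\emph{A basis adapted to $a$.} For each dyadic interval $I$, we construct a
unit vector $\phi_I$, supported on $I$, such that $a_I=|a_I|\phi_I$. For a
singleton, take the coordinate vector with the appropriate sign. Suppose that
$I$ has left half $I'$ and right half $I''$. Put
$(\lambda',\lambda'')=(|a_{I'}|,|a_{I''}|)/|a_I|$, or $(1,0)$ if $a_I=0$, and
define
\[
 \phi_I=\lambda'\phi_{I'}+\lambda''\phi_{I''},\qquad
 \psi_I=\lambda''\phi_{I'}-\lambda'\phi_{I''}.
\]
Each such step is an orthogonal change of basis. Hence the $\psi_I$, together
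with $\psi_\varnothing:=\phi_{[0,n)}$, form an orthonormal basis of $\R^n$.
Call it $(\psi_I^a)$, and construct $(\psi_I^b)$ from $b$ in the same way.

Take i.i.d.\ vectors $\zeta_I\sim\cN(0,I_d)$, independent of everything else,
and set
\[
 w_k=\sum_I\psi_I^a(k)\zeta_I,\qquad
 \tilde w_k=\sum_I\psi_I^b(k)\zeta_I .
\]
Given $a$, each sequence is i.i.d.\ standard Gaussian, as required. Fix
$J=[0,j)$. Given $a$, the sum $\sum_{k<j}(a_kw_k-b_k\tilde w_k)$ has law
$\cN(0,VI_d)$, where
\[
 V=\sum_I\big(\langle a_J,\psi_I^a\rangle-\langle b_J,\psi_I^b\rangle\big)^2 .
\]

\emph{The coefficients.} For $x,y,z\ge0$, define
\[
 F_0(x,y)=\frac{x^2}{\sqrt{x^2+y^2}},\qquad
 F(x,y,z)=F_0(x,y)\frac z{\sqrt{x^2+y^2+z^2}},
\]
with value $0$ when $x=0$. Both functions are continuous. In polar coordinates,
$F_0=r\cos^2\omega$, so $|\nabla F_0|\le\sqrt2$. Writing
$R=(x^2+y^2+z^2)^{1/2}$, we have $F_0\le R$ and $|\nabla(z/R)|\le1/R$. Hence
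both functions are $3$-Lipschitz.

The coefficient $\langle a_J,\psi_\varnothing^a\rangle$ equals
$F_0(|a_J|,|a_{J^c}|)$. For a dyadic interval $I$, we have
$\langle a_I,\psi_I^a\rangle=0$. Its coefficient therefore vanishes unless $I$
meets both $J$ and $J^c$, which happens for at most one interval of each
length. For such an interval,
\[
 \langle a_J,\psi_I^a\rangle=
 \begin{cases}
 F(|a_{I'\cap J}|,\,|a_{I'\setminus J}|,\,|a_{I''}|)
 &\text{if }I''\cap J=\varnothing,\\
 F(|a_{I''\setminus J}|,\,|a_{I''\cap J}|,\,|a_{I'}|)&\text{otherwise}.
 \end{cases}
\]
The second line uses
$\langle a_J,\psi_I^a\rangle=-\langle a_{J^c},\psi_I^a\rangle$. The same
formulas hold for $b$.

Consequently $V\le9\sum_{S}(|a_S|-|b_S|)^2$, where $S$ runs through a
deterministic list of at most $2+3\log_2n$ index sets. Lemma~\ref{lem:norm} and
Minkowski's inequality give
\[
 \|V\|_{p/2}\le CB^2p(p+\log n)\log(2n)\le CB^2p^2\log^2(2n).
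\]
Lemma~\ref{lem:std}(d) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
The case $t=0$ is trivial, so fix $t\ge1$. Apply Lemma~\ref{lem:dyadic} to the
independent variables $T_{k+1}^2h_km_k(\xi_k)$ for $k<t$. By Lemma~\ref{lem:Z}
and monotonicity of $T_kG_k$, we may take $B=CT_tG_t/\mu$. Drive $Y$ by $(w_k)$
and $Z$ by $(\tilde w_k)$. Both processes then have their correct laws. The
sums
\[
 S_j=\sum_{k<j}T_{k+1}^2h_k\big(s_km_k(\xi_k)w_k-\tau_k\tilde w_k\big)
\]
satisfy $\max_{j\le t}\|S_j\|_p\le\bar S:=CT_tG_t\,p\sqrt d\,\log T_t/\mu$.

Put $R_j=S_j/T_j^2$ and $E_j=Y_j+R_j-Z_j$. The new noise cancels in $E_{j+1}$,
leaving
\[
 E_{j+1}=\Phi_j(Y_j+R_j)-\Phi_j(Z_j)
 +h_j\big(\nabla f(Y_j+R_j)-\nabla f(Y_j)\big)
 -\Big(1-\frac{T_j^2}{T_{j+1}^2}\Big)R_j .
\]
On every sample path, therefore,
\[
 |E_{j+1}|\le\Big(1-\frac4{T_j}\Big)|E_j|+\frac{6\kappa}{T_j}|R_j| .
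\]
Since $E_0=0$, Eq.~\eqref{eq:sums} gives
\[
 \|Y_t-Z_t\|_p\le\frac{\bar S}{T_t^2}
 +C\kappa\sum_{j<t}\Big(\frac{T_j}{T_t}\Big)^4\frac{\bar S}{T_j^3}
 \le\frac{C\kappa\bar S}{T_t^2}\le C\eps_t(p).
\]

The first bound in \eqref{eq:Ycons} now follows from Lemma~\ref{lem:Z}. For the
second, fix $\xi$. The function $x\mapsto|\nabla f(x;\xi)|$ is $L$-Lipschitz,
and its root mean square at $Z_t$ is $m_t(\xi)$. Lemmas~\ref{lem:Z}
and~\ref{lem:std}(c) give
\[
 \big\||\nabla f(Z_t;\xi)|-m_t(\xi)\big\|_p\le CL\eps_t(p).
\]
Replacing $Z_t$ by $Y_t$ adds at most $LW_p(Y_t,Z_t)$. Finally, integrate the
$p$th power over $\xi=\xi_t$, which is independent of $Y_t$.
\end{proof}

\subsection{Proof for the Splitting of the Search Direction}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Omit the time index. Put $v=u/|u|$ and $r=\alpha|u|$, which are independent,
and define
\[
 \beta(v)=\frac{f(x+rv;\xi)-f(x-rv;\xi)}{2r}-v^\top g .
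\]
The update \eqref{eq:alg} subtracts $hd(v^\top g+\beta(v))v$ from $x$. By
\eqref{eq:split}, $(u^\top g)u=s|g|w+s(s-s')g$. Hence
\[
 M=\underbrace{d\beta(v)v}_{M^{(1)}}
 +\underbrace{(d-|u|^2)(v^\top g)v}_{M^{(2)}}
 +\underbrace{s(s-s')g-\nabla f(x)}_{M^{(3)}}
 +\underbrace{s\big(|g|-m(\xi)\big)w}_{M^{(4)}} .
\]
The last three terms have conditional mean zero. For $M^{(2)}$, this follows
from $\E|u|^2=d$ and independence. For $M^{(3)}$, use
$\E[s(s-s')\mid\cF_t,\xi]=1$ and unbiasedness. For $M^{(4)}$, use that $s$ and
$w$ are independent and centered given $(\cF_t,\xi)$.

\emph{Finite-difference term.} Fix $(\cF_t,\xi,r)$. The function $\beta$ is
odd. On the unit ball, its gradient
$\frac12\big(\nabla f(x+rv;\xi)+\nabla f(x-rv;\xi)\big)-g$ has norm at most
$Lr$. By Lemma~\ref{lem:std}(b), the $L^{2k}$ norms of $\beta(v)$ and
$\theta^\top v$ over $v$ are at most $CLr\sqrt{k/d}$ and $C\sqrt{k/d}$,
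respectively. Since $\|r\|_k\le C\alpha\sqrt d$,
\[
 [\theta^\top M^{(1)}]_k\le CkL\alpha\sqrt d,\qquad
 [M^{(1)}]_k\le C\sqrt{kd}\,L\alpha\sqrt d .
\]
The first estimate, with $k=2$, bounds the conditional mean of $M$. Both
estimates have the required form, because $\alpha\sqrt d\le\rho$ by
\eqref{eq:alpha}.

\emph{Normalization and gradient terms.} Independence and Lemma~\ref{lem:std}
give
\[
 [M^{(2)}]_k\le C\sqrt{kd}\,\sqrt{k/d}\,[g]_k=Ck[g]_k,\qquad
 [M^{(3)}]_k\le Ck[g]_k .
\]
Moreover, $[g]_k\le C\sigma\sqrt k+L|Y_t-x^*|+L|D_t|$. By \eqref{eq:Ycons},
\[
 \big\|[M^{(2)}+M^{(3)}]_k\big\|_p\le C\big(k^{3/2}G_t+kL\rho\big).
\]
This suffices for both claims, since $k\le\sqrt{kd}$.

\emph{Amplitude term.} Let $X=|g|-m(\xi)$. The pair $(s,w)$ is independent of
$(\cF_t,\xi)$, so
\[
 [\theta^\top M^{(4)}]_k\le Ck[X]_k,\qquad
 [M^{(4)}]_k\le C\sqrt{kd}\,[X]_k .
\]
Because $k\le p$, Jensen's inequality and \eqref{eq:Ycons} give
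\[
 \big\|[X]_k\big\|_p\le\|X\|_p\le L\|D_t\|_p+CL\eps_t(p)\le CL\rho .
\]
Adding the four terms proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

Central differences are exact for quadratics. Thus
$x_{t+1}=x_t-dh_t(v^\top g)v$, where $v$ is uniform on the sphere and
$g=\mu x_t+\sigma\xi_te_1$. In particular, $\E x_t=0$. We use the identities
\[
 \E[d\,vv^\top]=I_d,\qquad
 \E_v[d^2(v^\top g)^2vv^\top]=\frac d{d+2}\big(|g|^2I_d+2gg^\top\big).
\]
Let $A_t=\E|x_t|^2$ and $B_t=\E(x_t^{(1)})^2-\E(x_t^{(2)})^2$. Then
$A_0=B_0=0$, and
\begin{align*}
 A_{t+1}&=\big(1-2\mu h_t+d\mu^2h_t^2\big)A_t+dh_t^2\sigma^2,\\
 B_{t+1}&=\Big(1-2\mu h_t+\frac{2d}{d+2}\mu^2h_t^2\Big)B_t
 +\frac{2d}{d+2}h_t^2\sigma^2 .
\end{align*}
Since $d\mu h_t\le1/8$, both multipliers lie in $[1-8/T_t,\,1-7/T_t]$.
Unrolling gives, for $t\ge T_0/2$,
\begin{equation}\label{eq:AB}
 A_t\asymp\frac{d\sigma^2}{\mu^2T_t},\qquad
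 B_t\asymp\frac{\sigma^2}{\mu^2T_t}.
\end{equation}
The upper bounds follow from \eqref{eq:sums}. For the lower bounds, keep the
last $\lfloor t/2\rfloor$ terms, over which the product of the multipliers is
at least $c$.

\paragraph{Part (a).}
Coordinates $2,\dots,d$ have the same law. Hence
\[
 \Var x_T^{(1)}=\frac{A_T}d+\Big(1-\frac1d\Big)B_T
 \asymp\frac{\sigma^2}{\mu^2T_T}.
\]
All coordinates of a rotation-invariant $V$ have the same $L^2$ norm, so
\[
 2W_2(x_T,V)\ge\|x_T^{(1)}\|_2-\|x_T^{(2)}\|_2
 \ge\frac{B_T}{2\|x_T^{(1)}\|_2}\ge\frac{c\sigma}{\mu\sqrt{T_T}} .
\]

\paragraph{Part (b).}
The estimate for $\E\Delta_T=\mu A_T/2$ follows from \eqref{eq:AB}. The
recursion for $A_t$ also holds conditionally on $x_t$. Therefore the increment
at step $t$ of the Doob martingale of $|x_T|^2$ is
$|x_{t+1}|^2-\E[|x_{t+1}|^2\mid x_t]$ times a product of multipliers. This
product is at least $c$ when $t\ge T/2$.

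The part of $|x_{t+1}|^2$ that is odd in $\xi_t$ equals
\[
 -2dh_t(1-d\mu h_t)\,\sigma\xi_t\,(v^\top x_t)\,v^{(1)} .
\]
It is conditionally orthogonal to the even part, and its conditional second
moment is at least $h_t^2\sigma^2|x_t|^2$. Summing the martingale variances
gives
\[
 \Var|x_T|^2\ge c\sum_{T/2\le t<T}h_t^2\sigma^2A_t\ge\frac{cA_T^2}d .
\]

\paragraph{Part (c).}
The recursion for $A_t$ uses only $|v|=1$ and $\E[d\,vv^\top]=I_d$, so it also
holds for coordinate directions. In that case the iterates stay on the first
axis and have mean zero. Hence $\Var x_T^{(1)}=A_T$, and \eqref{eq:AB} applies.
\qed

\end{document}
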